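# SMALL NETWORKS FORCE SMALL REPRESENTATIONS: A JORDAN THEOREM FOR EFFECTIVE GATE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Four ReLU gates suffice to classify addition modulo $Q$, however large $Q$ is. We ask which other finite groups can be multiplied by networks of bounded size, and show that they are exactly the groups with a faithful complex representation of bounded dimension. By Jordan's theorem, these are the groups with an abelian subgroup of bounded rank and bounded index. The networks may have any depth, arbitrary operand embeddings and arbitrary real weights, and no margin is assumed. If $r$ is the least dimension of a faithful representation, every network for the group has size $(\log r)^{\Omega(1)}$, while one hidden layer of $O(r^3\log 2r)$ gates is enough. Neither bound involves the order of the group, and each is attained up to a polynomial. The lower bound rests on two structural results. First, a network of size $m$ yields a representation of dimension $2^{O(m^2)}$ whose kernel has order $2^{O(m)}$. Hence the Heisenberg and affine groups over $\mathbb F_p$ need $\Omega(\sqrt{\log p})$ gates. Second, such a network bounds the rank of every abelian subgroup by a polynomial in $m$.

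## 1 INTRODUCTION

Networks trained to multiply in a finite group are often found to contain representations of that group [6], although this interpretation has been contested [22]. Theoretical explanations appeal to training, through margin maximization or gradient dynamics [19, 13, 16]. They leave open whether representations have anything to do with the number of neurons that the task requires.

The *effective gate complexity* (EGC) of [2] makes this number precise. It counts the gates needed to predict the whole multiplication table, with embeddings and readout weights left unrestricted. That work shows that cyclic groups have EGC at most four, that a group of order $Q$ has EGC $O(\sqrt Q\log Q)$, and that $\mathbb Z_p^d$ has EGC $\Theta(d)$ for $p\in\{2,3,5\}$. The order of a group is therefore a poor guide to its complexity. Lower bounds are delicate, because one real coordinate can store an entire operand and the readout has separate weights for every class.

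We are led to two questions. What must a group look like if a small network can multiply in it? Does every group of that kind have a small network?

**Main Contributions.** Let $r(G)$ be the least dimension of a faithful complex representation of $G$. For the first question, we show that a network of size $m$ and any depth forces $r(G)\le 2^{\operatorname{poly}(m)}$ (Theorem 3.3). The proof extracts an almost faithful representation from the activation patterns (Theorem 3.1) and bounds the ranks of abelian subgroups uniformly in their exponent (Theorem 3.2).

For the second question, we turn any faithful representation of dimension $r$ into a one-hidden-layer network with $O(r^3\log 2r)$ gates (Theorem 4.1). Bounded EGC is thus equivalent to bounded $r(G)$, and extra depth does not enlarge this class of groups (Corollary 4.2).

**Related Works.** The closest result is [2, Theorem C.3], the lower bound for $\mathbb Z_p^d$ with $p\le5$ and one hidden layer. It uses small forbidden subtables, and for those three primes it is sharper than Theorem 3.2. We borrow its median argument for making a network affine on a large subtable. We know of no earlier unbounded lower bound for the EGC of the Heisenberg or affine groups over $\mathbb F_p$. Larson [15] relates the rank of a trained matrix memory to the minimal faithful real dimension. There the training target is itself a faithful representation, and argmax decoding is excluded. Moretó [18] studies $r(G)$ as a group invariant.

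Our proofs use Forster's sign-rank bound [9] in the manner of Sherstov [21], large rectangles in low-dimensional sign patterns [1, 5], the operator-norm view of convolution from [11], and the method of Kelley and Meka [14, 4]. Appendix A states the results we quote.

## 2 PROBLEM SETUP

Let $G$ be a nontrivial finite group. The letter $C$ denotes an absolute constant that may change between occurrences. The *density* of $X\subseteq G$ is $|X|/|G|$. Norms, inner products and convolutions of scalar functions on a finite set are taken with respect to the uniform probability measure.

### 2.1 Networks and gate complexity

Write $\sigma(t)=\max\{t,0\}$. A *network of size* $m$ consists of units

$$h_j(a,b)=\sigma_j\Big(u_j(a)+v_j(b)+\sum_{i<j}\lambda_{ji}h_i(a,b)\Big),\qquad 1\le j\le m,$$

and logits $F_c(a,b)=\langle w(c),h(a,b)\rangle$ for $a,b,c\in G$. Each $\sigma_j$ is $\sigma$ or the identity. The maps $u_j,v_j:G\to\mathbb R$ and $w:G\to\mathbb R^m$ and the real numbers $\lambda_{ji}$ are arbitrary. The network *computes* $G$ if $\arg\max_cF_c(a,b)=ab$ for all $a,b$, with ties broken by a fixed order on $G$.

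**Definition 2.1 (Gate complexity of a group).** Let $\nu(G)$ be the least size of a network computing $G$. Let $\kappa(G)$ be the least size when all $\lambda_{ji}=0$ and all $\sigma_j=\sigma$.

Thus $\kappa(G)$ is the one-hidden-layer EGC of the group law [2, Definition 2.1], and $\nu(G)\le\kappa(G)$. A multilayer EGC budget $(t_0,\dots,t_L)$ in the sense of [2, Definition 2.2] gives a network of size $t_0+\dots+t_L$, with $t_0$ identity units. Lower bounds for $\nu$ therefore hold for every architecture. A network computing $G$ restricts to one computing any subgroup.

### 2.2 Representation dimension

The *rank* of a finite abelian group is its least number of generators, and it equals $r$ of that group [18]. Inducing a faithful representation gives $r(G)\le[G:H]\,r(H)$ for every subgroup $H$, where $r(1)=1$.

## 3 WHY FEW GATES FORCE A SMALL REPRESENTATION

We first find a representation with a small kernel. We then bound the ranks of abelian subgroups, which allows the kernel to be removed.

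### 3.1 An almost faithful representation

**Theorem 3.1 (Representations from activation patterns).** *If a network of size $m$ computes $G$, then $G$ has a complex representation $\rho$ with*

$$\dim\rho\le2^{Cm^2},\qquad|\ker\rho|\le2^{3m+2}.$$

The network is affine on a dense subtable $A\times B$, and $\rho$ is the sum of the irreducible representations at which $1_B$ has a large Fourier coefficient. Correctness on $A\times B$ forces many elements of $\ker\rho$ to increase some linear functional of the readout at nearly every point of a coset. In low dimension, few elements of a finite group can behave this way. Appendices B and C give the proof.

Consider the Heisenberg group of order $p^3$, the affine group of $\mathbb F_p$, and $\mathrm{PSL}_2(\mathbb F_p)$, for primes $p\ge5$. In each, nontrivial normal subgroups have order at least $p$, and faithful representations have dimension at least $(p-1)/2$. All three families therefore satisfy $\nu=\Omega(\sqrt{\log p})$, although their abelian subgroups have rank at most two.

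### 3.2 Abelian subgroups

**Theorem 3.2 (Rank bound for every prime).** *If a network of size $m$ computes $\mathbb Z_p^d$, where $p$ is any prime, then $d\le(2m)^C$.*

Together with [2, Proposition C.6], this shows that every abelian group of rank $d$ satisfies $\frac12d^{1/C}\le\nu\le\kappa\le2d+2$. Theorem 3.1 alone would give only an exponential bound on $d$. Appendix D replaces its Fourier step with a centerpoint argument and a density increment.

### 3.3 A faithful representation

**Theorem 3.3 (Lower bound from representation dimension).** *If a network of size $m$ computes $G$, then $r(G)\le2^{(2m)^C}$. Moreover, every nonabelian composition factor of $G$ has order at most $2^{(2m)^C}$, and every $p$-subgroup has an abelian subgroup of index at most $2^{(2m)^C}$.*

Appendix E deduces this from the two preceding theorems. The deduction uses the classification of finite simple groups.

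## 4 REPRESENTATIONS AS A COMPRESSION MECHANISM

### 4.1 Shallow networks from faithful representations

**Theorem 4.1 (An upper bound independent of the order).** *With $r=r(G)$, we have $\kappa(G)\le Cr^3\log2r$.*

Multiplying matrices at bounded precision is not enough, since distinct group elements can be arbitrarily close. However, close elements differ by an element of an abelian normal subgroup, and they are separated by phases that the network can add exactly. Appendix F gives the construction.

**Corollary 4.2 (Jordan theorem for EGC).** *For a family of finite groups, the following are equivalent:*

1. *$\kappa$ is bounded;*
2. *$\nu$ is bounded;*
3. *$r$ is bounded;*
4. *the groups have abelian subgroups of bounded rank and bounded index.*

*Proof.* The inequality $\nu\le\kappa$ and Theorems 3.3 and 4.1 give (1)⇒(2)⇒(3)⇒(1). Jordan's theorem gives (3)⇒(4), and Section 2.2 gives the converse. ∎

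For example, dihedral groups and the periodic lattice symmetry groups of [2] have bounded one-hidden-layer EGC. By [2, Theorem 3.2], their minimum-EGC interpolants have held-out error $O(\log|G|/|G|)$ with high probability at constant sampling density. This matches the rate obtained there for cyclic groups.

### 4.2 Sharpness

In summary,

$$\tfrac12(\log_2r)^{1/C}\le\nu(G)\le\kappa(G)\le Cr^3\log2r .$$

As functions of $r$, the two outer bounds are optimal up to polynomials.

**Proposition 4.3 (Both extremes occur).** *Abelian groups satisfy $\nu\ge\frac12r^{1/C}$. The Heisenberg group of order $2^{2n+1}$ has $r=2^n$ and is computed by two hidden layers with $O(n)$ gates.*

Appendix F contains the proof.

## 5 CONCLUSION

Networks of bounded size multiply in the same families of finite groups as matrices of bounded size. This link needs no assumption on the loss, the optimizer or the weights.

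Our results concern exact prediction of the full table, and we have not optimized the exponents. We do not know whether Theorem 3.2 holds with $d=O(m)$. We also do not know whether one hidden layer always requires $r(G)^{\Omega(1)}$ gates. By Proposition 4.3, that would give an exponential separation between one and two hidden layers.

## REFERENCES

[1] N. Alon, J. Pach, R. Pinchasi, R. Radoičić, and M. Sharir. Crossing patterns of semi-algebraic sets. *J. Combin. Theory Ser. A*, 111, 2005.

[2] Anonymous. Compression selects structure: Why compression favors generalizable solutions in group-operation tasks. Submitted to ICLR 2027.

[3] M. Aschbacher. *Finite Group Theory*, 2nd edition. Cambridge University Press, 2000.

[4] T. F. Bloom and O. Sisask. The Kelley–Meka bounds for sets free of three-term arithmetic progressions. arXiv:2302.07211, 2023.

[5] M. Braverman, G. Kol, S. Moran, and R. R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547, 2019.

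[6] B. Chughtai, L. Chan, and N. Nanda. A toy model of universality: Reverse engineering how networks learn group operations. In *ICML*, 2023.

[7] C. W. Curtis and I. Reiner. *Representation Theory of Finite Groups and Associative Algebras*. Interscience, 1962.

[8] W. Feit and J. G. Thompson. Groups which have a faithful representation of degree less than $(p-1)/2$. *Pacific J. Math.*, 11, 1961.

[9] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65, 2002.

[10] D. Gorenstein, R. Lyons, and R. Solomon. *The Classification of the Finite Simple Groups, Number 3*. AMS, 1998.

[11] W. T. Gowers. Quasirandom groups. *Combin. Probab. Comput.*, 17, 2008.

[12] Z. Halasi, K. Podoski, L. Pyber, and E. Szabó. On $p$-groups with a maximal elementary abelian normal subgroup of rank $k$. arXiv:2305.02037, 2023.

[13] J. He, L. Wang, F. Zhang, S. Chen, and Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026.

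[14] Z. Kelley and R. Meka. Strong bounds for 3-progressions. In *FOCS*, 2023.

[15] S. Larson. The rank the task demands: A causal rank law for matrix memories trained on group composition. arXiv:2609.12259, 2026.

[16] G. L. Marchetti, D. Kunin, A. Myers, F. Acosta, and N. Miolane. Sequential group composition: A window into the mechanics of deep learning. arXiv:2602.03655, 2026.

[17] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[18] A. Moretó. On the minimal dimension of a faithful linear representation of a finite group. arXiv:2102.01463, 2021.

[19] D. Morwani, B. L. Edelman, C.-A. Oncescu, R. Zhao, and S. M. Kakade. Feature emergence via margin maximization: Case studies in algebraic tasks. In *ICLR*, 2024.

[20] T. Schoen and O. Sisask. Roth's theorem for four variables and additive structures in sums of sparse sets. *Forum Math. Sigma*, 4, 2016.

[21] A. A. Sherstov. Halfspace matrices. *Comput. Complexity*, 17, 2008.

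[22] D. Stander, Q. Yu, H. Fan, and S. Biderman. Grokking group multiplication with cosets. In *ICML*, 2024.

## A RESULTS FROM THE LITERATURE

For a set $X$ of density $\alpha>0$ in an abelian group, put $\mu_X=1_X/\alpha$. Write $(f\circ f)(x)=\mathbb E_yf(y)f(y+x)$.

**(A1) Sign rank [9].** Suppose a real matrix of rank at most $k$ has no zero entry, and let $f_i$ be the sign vector of row $i$. Then some $y$ with $\|y\|_2=1$ satisfies $\mathbb E_i|\langle f_i,y\rangle|^2\ge k^{-2}$.

**(A2) Halfspace containers [5, Theorem 2.6].** Let $X$ be finite, $U:X\to\mathbb R^m$, and $0<\zeta\le1/2$. There is a family of at most $L(m,\zeta)=(2m/\zeta)^{Cm}$ subsets of $X$ such that every set $\{x:\langle\phi,U(x)\rangle\le0\}$ contains a member omitting at most $\zeta|X|$ of its elements. (This form follows by taking complements, after adding a coordinate to make $U$ injective.)

**(A3) Centerpoints [17, Section 1.4].** For such a $U$, there is $\phi\in\mathbb R^m$ such that every closed halfspace containing $\phi$ contains $U(x)$ for at least $|X|/(m+1)$ elements $x$.

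**(A4) Almost-periodicity [20, Theorem 3.2].** Let $Z,S\subseteq\mathbb F_p^n$, with $Z$ of density at least $\alpha$, and let $0<\xi<1$. Some subspace $V'$ of codimension at most $C\xi^{-2}\log^2(2/(\xi\alpha))\log^2(2/\alpha)$ satisfies
$$|\langle(\mu_Z\circ\mu_Z)*\mu_{V'}-\mu_Z\circ\mu_Z,\,1_S\rangle|\le\xi.$$

**(A5) Frobenius–Bieberbach and Jordan [7, §36].** In a finite subgroup of $\mathrm U(r)$, any two elements at Frobenius distance less than $1/2$ from the identity commute. The group has an abelian normal subgroup whose index is bounded in terms of $r$.

**(A6) Generators (Thompson for odd $p$; see [12] for all $p$).** If every abelian subgroup of a finite $p$-group has rank at most $k$, then every subgroup is generated by at most $Ck^2$ elements.

**(A7) Large primes [8].** A finite subgroup of $\mathrm{GL}_D(\mathbb C)$ has a normal abelian Sylow $p$-subgroup for every prime $p>2D+1$.

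**(A8) Standard group theory [3].** The generalized Fitting subgroup of a finite group contains its own centralizer. An automorphism of a $p$-group $R$ that has order prime to $p$ and acts trivially on $R/\Phi(R)$ is trivial.

## B MONOTONICITY OF THE READOUT

**Lemma B.1 (A dense monotone subtable).** *Suppose a network of size $m$ with readout $w$ computes $G$. There are $A,B\subseteq G$ of density at least $2^{-m}$ and a map $u:A\to\mathbb R^m$ with the following property. Put*
$$A_g=\{a\in A:ga\in A\},\qquad U_g(a)=u(ga)-u(a),\qquad W_g(c)=w(gc)-w(c).$$
*Then*
$$\langle U_g(a),W_g(ab)\rangle>0\qquad(g\ne1,\ a\in A_g,\ b\in B).\tag{B.1}$$

*Proof.* We apply the median argument of [2, Lemma C.4] to the units in order, starting from $A=B=G$. Suppose the earlier units are each a function of $a$ plus a function of $b$ on $A\times B$. Then the next preactivation has the form $x(a)+y(b)$ there. Take medians $x_0$ of $x$ on $A$ and $y_0$ of $y$ on $B$. If $x_0+y_0\ge0$, keep the elements with $x\ge x_0$ and $y\ge y_0$. Otherwise keep those with $x\le x_0$ and $y\le y_0$. At least half of each set remains, and the preactivation no longer changes sign.

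After $m$ steps, $h(a,b)=u(a)+v(b)$ on $A\times B$. Correctness at $(ga,b)$ and $(a,b)$ gives
$$\langle W_g(ab),u(ga)+v(b)\rangle\ge0\ge\langle W_g(ab),u(a)+v(b)\rangle.$$
If both were equalities, the tie order would prefer each of $ab$ and $gab$ to the other. Subtracting proves (B.1). ∎

Let $N$ be a finite group and $w:N\to\mathbb R^m$. Call $g\in N$ *$\varepsilon$-increasing* for $w$ if some $\phi\in\mathbb R^m$ satisfies $\langle\phi,w(gz)-w(z)\rangle>0$ for all but at most $\varepsilon|N|$ elements $z\in N$.

**Lemma B.2 (Few elements are increasing).** *There is an absolute constant $C_0\ge1$ such that, for $0<\varepsilon<1/2$, the $\varepsilon$-increasing elements have density at most $C_0m^2\varepsilon^{1/5}$ in $N$.*

*Proof.* First let $N$ be cyclic of order $n\ge2$, and allow any $\varepsilon<1$. Let $E$ be the set of $\varepsilon$-increasing generators, and let $\lambda>0$ be its proportion among all generators. We show that $\lambda\le Cm^2\varepsilon^{1/5}$.

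Take $g\in E$ with witness $\phi_g$. The cycle $1,g,g^2,\dots$ splits into at most $\varepsilon n$ runs on which $\langle\phi_g,w\rangle$ strictly increases. Each value is thus taken at most $\varepsilon n$ times. We can therefore choose $t_g$, not one of the values, so that
$$f_g(z)=\operatorname{sgn}\big(\langle\phi_g,w(z)\rangle-t_g\big)$$
has $|\mathbb Ef_g|\le\varepsilon$. This function changes sign at most $2\varepsilon n$ times around the cycle. By Parseval's identity,
$$\sum_\chi|\widehat f_g(\chi)|^2\,|\chi(g)-1|^2\le8\varepsilon.$$
Put $\theta=\varepsilon^{2/5}$, and let $f_g'$ be the projection of $f_g$ onto the nontrivial characters with $|\chi(g)-1|\le\theta$. Then
$$\|f_g-f'_g\|_2^2\le\varepsilon^2+8\varepsilon/\theta^2\le9\varepsilon^{1/5}.$$

Fix a character $\chi$ of order $q\ge2$. For a uniformly random generator $g$, we have $\chi(g)=e^{2\pi ij/q}$ with $j$ uniform among the units modulo $q$. Take $|j|\le q/2$. The event $|\chi(g)-1|\le\theta$ forces $1\le|j|\le\theta q/4$, and in particular $q\ge4/\theta$. If $q$ has $\omega$ distinct prime factors, inclusion–exclusion bounds the probability of this event by
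$$\theta/2+2^{\omega+1}/\varphi(q)\le\theta/2+Cq^{-1/2}\le C\theta^{1/2},$$
where $\varphi$ is Euler's function. Hence, whenever $\|y\|_2=1$,
$$\mathbb E_{g\in E}|\langle f'_g,y\rangle|^2\le\sum_{\chi\ne1}|\widehat y(\chi)|^2\Pr_{g\in E}\big[|\chi(g)-1|\le\theta\big]\le C\varepsilon^{1/5}/\lambda.$$
It follows that $\mathbb E_{g\in E}|\langle f_g,y\rangle|^2\le C\varepsilon^{1/5}/\lambda$. The matrix $(\langle\phi_g,w(z)\rangle-t_g)_{g,z}$ has rank at most $m+1$, so (A1) gives the claimed bound on $\lambda$.

Now let $N$ be arbitrary. An $\varepsilon$-increasing element $g$ is not the identity. By Markov's inequality, it is $2\varepsilon$-increasing on at least half of the cosets $\langle g\rangle z$. Fix a nontrivial cyclic subgroup $H$, apply the cyclic case on each coset $Hz$, and average over cosets. At most a $2Cm^2(2\varepsilon)^{1/5}$ fraction of the generators of $H$ are then $\varepsilon$-increasing in $N$. Summing over $H$ completes the proof. ∎

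## C THE ALMOST FAITHFUL REPRESENTATION

*Proof of Theorem 3.1.* Take $A,B$ from Lemma B.1, and set
$$\delta=2^{-3m},\qquad\varepsilon=\Big(\frac{\delta}{4C_0m^2}\Big)^5,\qquad\zeta=\frac{\varepsilon\delta}8,\qquad\eta=\frac{\zeta}{L(m,\zeta)}.$$
Then $\eta\ge2^{-Cm^2}$. For an irreducible unitary representation $\psi$, write $\widehat f(\psi)=\mathbb E_xf(x)\psi(x)$. Let $\rho$ be the direct sum of those $\psi$ with $\|\widehat{1_B}(\psi)\|_{\rm op}>\eta$. Parseval's identity gives $\dim\rho\le\eta^{-2}$. Put $N=\ker\rho$, and suppose for a contradiction that $|N|>4/\delta$.

Let $\beta(x)=\mathbb E_{n\in N}1_B(xn)$. Since $N$ is normal, $\widehat\beta(\psi)$ equals $\widehat{1_B}(\psi)$ if $\psi$ is trivial on $N$, and vanishes otherwise. In the second case $\psi$ is not a summand of $\rho$. Every Fourier coefficient of $\beta-1_B$ thus has operator norm at most $\eta$, and so
$$\big|\mathbb E_{a,c}\,1_X(a)1_Y(c)\,(\beta-1_B)(a^{-1}c)\big|\le\eta\qquad(X,Y\subseteq G).\tag{C.1}$$
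For $g\in N\setminus\{1\}$, define
$$\Omega_g=\{(a,c)\in A_g\times G:\langle U_g(a),W_g(c)\rangle\le0\},\qquad I_g=\mathbb E_{a,c\in G}\,1_{\Omega_g}(a,c)\,\beta(a^{-1}c).$$

**An upper bound.** Apply (A2) to $W_g$. Each row of $\Omega_g$ contains a member of the resulting family that omits at most $\zeta|G|$ of its elements. Group the rows according to this member. We obtain at most $L(m,\zeta)$ disjoint rectangles inside $\Omega_g$, covering all of it except a set of density at most $\zeta$ in $G^2$. By (B.1), $1_B(a^{-1}c)=0$ on $\Omega_g$. Applying (C.1) to each rectangle gives
$$I_g\le\zeta+L(m,\zeta)\,\eta=\varepsilon\delta/4.\tag{C.2}$$

**A lower bound.** Substituting the definition of $\beta$ and using $abN=Nab$ gives
$$I_g=\mathbb E_{a,b}\,1_{A_g}(a)1_B(b)\Pr_{z\in N}\big[\langle U_g(a),W_g(zab)\rangle\le0\big].$$
Choose $(g,a,b)$ uniformly from $N\times G\times G$. By Cauchy–Schwarz over the cosets of $N$, the event that $a,ga\in A$ and $b\in B$ has probability at least $\delta$. The event $g=1$ has probability at most $\delta/4$. By Lemma B.2, the event that $g$ is $\varepsilon$-increasing for $z\mapsto w(zab)$ has probability at most $\delta/4$.

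The triples in the first event and in neither of the others have probability at least $\delta/2$. For each of them, the inner probability above exceeds $\varepsilon$. Hence $|N|^{-1}\sum_{g\ne1}I_g\ge\varepsilon\delta/2$, contradicting (C.2). ∎

## D THE RANK OF ABELIAN SUBGROUPS

Let $V$ be a finite vector space over $\mathbb F_p$. A set $X\subseteq V$ is *$(\gamma,k)$-spread* if its density in every affine subspace of codimension at most $k$ is at most $\gamma$ times its density in $V$. We use the same term inside a coset of a subspace.

### D.1 Sums of spread sets

The next lemma is an asymmetric form of the Kelley–Meka theorem. The argument is theirs [14, 4], and we include it to track the dependence on $\gamma$.

**Lemma D.1 (Spread sets have almost full sumset).** *For positive integers $s,\gamma$ there is $k\le(2s\gamma)^C$, independent of $V$ and $p$, with the following property. Let $X,Y\subseteq V$ have density at least $2^{-s}$. If $X$ is $(\gamma,k)$-spread and $Y$ is $(1+\frac1{1000\gamma},k)$-spread, then $\mu_X*\mu_Y\ge1/2$ outside a set of density at most $2^{-s}$.*

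*Proof.* Put $t=100\gamma$, $\xi=1/(10t)$ and $q=20st^2$, so that $(1-\xi)^q\le\xi/2$. Let $k=\lceil C\xi^{-2}(sq)^4\rceil$. We claim that every $(\gamma',k)$-spread set $Z$ of density $\alpha\ge2^{-s}$ satisfies
$$\Lambda:=\|\mu_Z\circ\mu_Z\|_q\le\gamma'/(1-3\xi).\tag{D.1}$$
Let $S=\{\mu_Z\circ\mu_Z>(1-\xi)\Lambda\}$, and let $Z'$ be the intersection of $q$ independent uniform translates of $Z$. Then $\mathbb E[1_{Z'}\circ1_{Z'}]=\alpha^{2q}(\mu_Z\circ\mu_Z)^q$ pointwise. Since $\Lambda\ge1$,
$$\mathbb E\big\langle1_{Z'}\circ1_{Z'},\,1-\xi^{-1}1_{V\setminus S}\big\rangle\ge\alpha^{2q}/2.$$
Some outcome therefore has density at least $\alpha^q/2$ and satisfies $\langle\mu_{Z'}\circ\mu_{Z'},1_S\rangle\ge1-\xi$. Applying (A4) to $Z'$ gives a subspace $V'$ of codimension at most $k$ with
$$(1-2\xi)(1-\xi)\Lambda\le\big\langle(\mu_{Z'}\circ\mu_{Z'})*\mu_{V'},\,\mu_Z\circ\mu_Z\big\rangle\le\|\mu_Z*\mu_{V'}\|_\infty\le\gamma'.$$
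This proves (D.1).

Put $f=\mu_Y\circ\mu_Y-1$. By (D.1) and monotonicity of norms, $\|\mu_X\circ\mu_X\|_{2s}\le2\gamma$ and $\|1+f\|_{2st}\le1+1/t$. The Fourier coefficients of $f$ are nonnegative, so its moments are too. Hence
$$t^{2s}\,\mathbb Ef^{2s}\le\binom{2st}{2s}\mathbb Ef^{2s}\le\mathbb E(1+f)^{2st}\le e^{2s}.$$
Expanding the $2s$-th moment in Fourier coefficients and applying Cauchy–Schwarz yields
$$\|\mu_X*\mu_Y-1\|_{2s}^2\le\|\mu_X\circ\mu_X\|_{2s}\,\|f\|_{2s}\le2\gamma e/t<1/16.$$
Markov's inequality finishes the proof. ∎

### D.2 Proof of Theorem 3.2

We write the group additively. Set
$$\varepsilon=(4C_0m^2)^{-5},\quad\tau=\frac1{2m+2},\quad\gamma=\frac2\tau,\quad\theta=\min\Big\{\frac\varepsilon2,\frac1{4000\gamma}\Big\},\quad L=L(m,\tau).$$
Let $s$ be the least integer with $2^{-s}\le\min\{\varepsilon/(2L),\ \tau2^{-2m-1}\}$. Take $k$ from Lemma D.1, and put $K=(2m+2)k$. Each of $1/\theta$, $s$ and $K$ is at most $(2m)^C$.

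**Making both sets spread.** Start with $V=\mathbb F_p^d$ and the sets $A,B$ of Lemma B.1. If one of them is not $(1+\theta^2,K)$-spread, restrict it to an affine subspace witnessing this. Restrict the other to a parallel affine subspace on which its density does not decrease. Translate both to the underlying subspace, which becomes the new $V$. Translating the arguments of $u$ and $w$ accordingly preserves (B.1).

Each step multiplies the product of the two densities by more than $1+\theta^2$, so there are at most $2m/\theta^2$ steps. We end with sets $A,B\subseteq V$ that are $(1+\theta^2,K)$-spread and have density at least $2^{-m}$, where
$$\dim V\ge d-2mK/\theta^2.\tag{D.2}$$
By Lemma D.1 for $-A$ and $A$, at least three quarters of the elements $g\in V$ have $A_g$ of density at least $2^{-2m-1}$. We show that each such $g\ne0$ is $\varepsilon$-increasing for $w$ on $V$.

**Choosing the functional.** Pass repeatedly to an affine subspace of codimension at most $k$ on which the density of $A_g$ more than doubles. This stops within $2m+1$ steps. We obtain a coset $x+V'$ of codimension at most $(2m+1)k$ in which $X=A_g\cap(x+V')$ is $(2,k)$-spread and has density at least $2^{-2m-1}$. Let $\phi$ be a centerpoint of $U_g$ on $X$, as in (A3). Let $\mathcal Y$ consist of the sets of size at least $\tau|X|$ in the family (A2) for $U_g$ on $X$ with $\zeta=\tau$.

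Call $c\in V$ *bad* if $\langle\phi,W_g(c)\rangle\le0$. For a bad $c$, the centerpoint property shows that $\{a\in X:\langle U_g(a),W_g(c)\rangle\le0\}$ has at least $2\tau|X|$ elements. This set therefore contains some $Y\in\mathcal Y$, and (B.1) gives $c\notin Y+B$.

**Counting bad points.** Call a coset $y+V'$ *full* if the density of $B$ in it is at least $1-\theta$ times its density in $V$. No coset has a ratio above $1+\theta^2$, so all but a $\theta$ fraction of the cosets are full. Inside a full coset, $B$ has density at least $2^{-s}$. It is also $(1+4\theta,k)$-spread there, because $(1+\theta^2)/(1-\theta)\le1+4\theta$ and $\operatorname{codim}V'+k\le K$.

Each $Y\in\mathcal Y$ is $(\gamma,k)$-spread in $x+V'$, with density at least $2^{-s}$. By Lemma D.1, $Y+B$ misses at most a $2^{-s}$ fraction of $x+y+V'$ whenever $y+V'$ is full. The bad points thus have density at most $\theta+L2^{-s}\le\varepsilon$, so $g$ is $\varepsilon$-increasing.

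Lemma B.2 now gives $3/4-1/|V|\le1/4$. Hence $\dim V\le1$, and (D.2) gives $d\le(2m)^C$. ∎

## E REMOVING THE KERNEL

*Proof of Theorem 3.3.* Call a quantity *moderate* if it is at most $2^{(2m)^C}$. Take $\rho$ from Theorem 3.1, and put $D=\dim\rho$ and $N=\ker\rho$. Both $D$ and $|N|$ are moderate. By Theorem 3.2 and (A6), there is $d\le(2m)^C$ such that, for all primes $p$, every $p$-subgroup of $G$ is generated by $d$ elements. The same holds in every section of $G$, whose $p$-subgroups are quotients of $p$-subgroups of $G$.

**Subgroups of prime-power order.** Let $P\le G$ be a $p$-group. Representations of $p$-groups are monomial, so choose a basis in which $\rho|_P$ is monomial. Let $H\le P$ consist of the elements acting diagonally. Then $P/H$ is a $p$-subgroup of $S_D$, and its exponent is at most $D$. A maximal abelian normal subgroup $T$ of $P/H$ is self-centralizing, with $|T|\le D^d$ and $|\operatorname{Aut}T|\le|T|^d$. Hence $[P:H]\le D^{d(d+1)}$.

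Since $[H,H]\le N$, each of the $d$ generators of $H$ has at most $|N|$ conjugates in $H$. Thus $[H:Z(H)]\le|N|^d$. The abelian subgroup $Z(H)$ has rank at most $d$ and moderate index in $P$, so $r(P)$ is moderate.

**Composition factors.** Let $S$ be a nonabelian composition factor of $G$. If $S$ occurs in $N$, its order is moderate. Otherwise it occurs in $\rho(G)$, and its prime divisors are at most $2D+1$ by (A7). We apply the classification [10]. Sporadic groups have bounded order. The alternating group $A_n$ contains $\mathbb Z_3^{\lfloor n/3\rfloor}$, which forces $n\le3d+2$.

A group of Lie type of rank $n$ over a field of order $\ell^f$, with $\ell$ prime, has order at most $\ell^{Cn^2f}$. Its root subgroups supply an elementary abelian $\ell$-subgroup of rank at least $nf/C$. Hence $nf\le Cd$, and also $\ell\le2D+1$. In every case $|S|$ is moderate.

**One prime at a time.** Let $p$ divide $|N|$. Put $\overline G=G/O_{p'}(G)$, where $O_{p'}(G)$ is the largest normal subgroup of order prime to $p$. The Fitting subgroup $R$ of $\overline G$ is a $p$-group. Its generalized Fitting subgroup is $RE$, where $E$ is perfect and $E/Z(E)$ is a product of nonabelian composition factors of $G$. There are at most $d$ factors, since each contains an involution. Also $|R/\Phi(R)|\le p^d\le|N|^d$.

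The group $R/\Phi(R)\times E/Z(E)$ therefore has moderate order $M$, and it has at most $M^{\log_2M}$ automorphisms. So the kernel $K$ of the action of $\overline G$ on it has moderate index.

Let $x\in K$ have order prime to $p$. It centralizes $R$ by (A8). It centralizes $E$, because $e\mapsto[x,e]$ is a homomorphism from the perfect group $E$ to $Z(E)$. By (A8) again, $x\in Z(RE)\le R$, so $x=1$. Thus $K$ is a $p$-group, and it embeds in a Sylow $p$-subgroup of $G$. By the first step, $r(\overline G)\le[\overline G:K]\,r(K)$ is moderate.

For each prime $p$ dividing $|N|$, we now have a representation $\rho_p$ of $G$ of moderate dimension with kernel $O_{p'}(G)$. There are at most $\log_2|N|$ such primes. The kernel of $\rho\oplus\bigoplus_p\rho_p$ is a subgroup of $N$ of order prime to $|N|$, so it is trivial. ∎

**Remark.** The implication (2)⇒(4) of Corollary 4.2 needs neither Appendix D nor the classification. By Jordan's theorem, $\rho(G)$ has an abelian subgroup of bounded index. Let $H$ be its preimage. Every subgroup of $H$ is generated by $D+\log_2|N|$ elements, and each element has at most $|N|$ conjugates in $H$. Hence $Z(H)$ has bounded rank and bounded index.

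## F CONSTRUCTIONS

*Proof of Theorem 4.1.* Regard $G$ as a subgroup of $\mathrm U(r)$. We use three identities, valid on a finite domain when $M$ is large:
$$t=\sigma(t)-\sigma(-t),\qquad1[t\ge0]=\sigma(Mt+1)-\sigma(Mt),\qquad1_S(b)\,\sigma(t)=\sigma\big(t-M\cdot1[b\notin S]\big).$$
Consequently, if $t$ is a function of $a$ plus a function of $b$, then $1_S(b)\,t$ and $1_S(b)\,1[t\ge0]$ each cost two gates.

**Exact phases.** By (A5), the elements with $\|g-I\|_F<1/2$ generate an abelian normal subgroup $J$. Let $V_1,\dots,V_k$ be its joint eigenspaces, where $k\le r$, and fix an orthonormal basis of each. An element $g\in G$ maps $V_j$ isometrically onto some $V_{g(j)}$. Write the determinant of this map as $e^{2\pi i\theta_j(g)}$ with $\theta_j(g)\in[0,1)$, and put $y_j(g)=g(j)+\theta_j(g)$. Since determinants multiply,
$$y_j(ab)=\sum_{l=1}^k1[b(j)=l]\,\Big(y_l(a)+\theta_j(b)-1[\theta_l(a)+\theta_j(b)\ge1]\Big).$$
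The vector $y(ab)$ is therefore a linear function of $O(r^2)$ gates. We claim that
$$c\ne c',\quad y(c)=y(c')\quad\Longrightarrow\quad\|c-c'\|_F\ge\frac1{2r}.\tag{F.1}$$
Indeed, $g=c^{-1}c'$ preserves each $V_j$ and has determinant one on it. If $\|g-I\|_F<1/2$, then $g\in J$, so $g$ acts on each $V_j$ as a root of unity of order at most $r$. One of these roots differs from $1$, and hence $\|g-I\|_F\ge4/r$.

**An approximate product.** Round the real and imaginary parts of the entries of $b$ to $O(\log2r)$ binary digits, obtaining $\tilde b$ with $\|\tilde b-b\|_F<1/(4r)$. Since $a$ is unitary, $\|a\tilde b-ab\|_F<1/(4r)$. Expanding $\tilde b$ in digits writes $a\tilde b$ as a real-linear function of $O(r^3\log2r)$ terms of the form $x(a)1_S(b)$, each costing two gates.

**The readout.** Consider the scores
$$-M'\sum_{j=1}^k\big(y_j(ab)-y_j(c)\big)^2-\|a\tilde b-c\|_F^2.$$
For large $M'$, every maximizer satisfies $y(c)=y(ab)$. By (F.1), the unique maximizer is then $c=ab$. After terms independent of $c$ are discarded, the scores are affine in $y(ab)$ and $a\tilde b$. One further gate $\sigma(1)$ supplies the constant terms. ∎

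*Proof of Proposition 4.3.* An abelian group of rank $r$ contains some $\mathbb Z_p^r$, so the first claim follows from Theorem 3.2.

The Heisenberg law on $\mathbb F_2^n\times\mathbb F_2^n\times\mathbb F_2$ is
$$(x,y,z)(x',y',z')=(x+x',\ y+y',\ z+z'+x\cdot y').$$
Its only irreducible representation that is nontrivial on the center is faithful and has dimension $2^n$. Treat bits as real numbers. The first layer computes the first $2n$ product bits as $|x_i-x_i'|$ and $|y_i-y_i'|$. It also computes the integer
$$\sigma(z+z')+\sum_i\sigma(x_i+y'_i-1)\in\{0,\dots,n+2\}.$$
The second layer passes the bits on and obtains the parity of this integer by piecewise-linear interpolation with $O(n)$ gates. The readout selects the class whose bit string is nearest to the computed one. ∎
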